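# Efficient Identification of Randomly Excited Feedback Loops with Unknown Ergodic Noise of Finite Fisher Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** A plant operating in closed loop can be estimated consistently by letting the order of a linear noise model grow with the sample size. Such a model describes only the noise spectrum, so the resulting accuracy need not be the best possible. In this paper, the entire distribution of the noise process is unknown. We assume that the noise is stationary and ergodic, with finite variance and finite Fisher information. The plant is stable and rational with known orders, and the loop is smooth, incrementally stable, and excited by an i.i.d. signal independent of the noise. The controller may be nonlinear. We derive the asymptotic information bound, which involves the input only through its conditional covariance given the whole noise path. Two methods made of least-squares steps attain the bound. The first needs a record of the excitation and its distribution, but no knowledge of the controller. The second uses only input and output, and applies to unknown linear controllers whose coefficients decay fast enough. For linear loops with a noise spectrum bounded above and away from zero, it follows that the infinite-order noise model is optimal if and only if the noise is Gaussian. Finally, we characterize the noise processes for which feedback can outperform an open-loop experiment with the same input spectrum, and we show that the gain can be arbitrarily large.

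## 1 Introduction

Identification methods are customarily judged against the prediction error method (PEM), which reaches the Cramér–Rao bound for Gaussian noise and correctly chosen orders (Ljung, 1999). The noise model is the fragile part of this statement. Its order is rarely known, and in closed loop a wrong choice biases the plant estimate.

One remedy is to let this order tend to infinity. Forssell and Ljung (1999) gave the resulting covariance, and Galrinho, Rojas and Hjalmarsson (2017) showed that semi-parametric weighted null-space fitting (WNSF) reaches it in three least-squares steps. More recent multi-step methods also take the accuracy of PEM as their target (He et al., 2024; Mu, 2026). Galrinho et al. motivate their approach by observing that a real disturbance mixes many sources. For the same reason, it need not be Gaussian, or even a filtered independent sequence. This leaves a basic question: how accurately can a plant be estimated in closed loop when the distribution of the noise process is unknown?

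When the unknown is the density of independent innovations, such questions belong to the theory of adaptive estimation (Stone, 1975; Bickel, 1982; Kreiss, 1987; Drost et al., 1997). Steigerwald (1992) treats regression with ARMA errors of unknown order, Feng et al. (2024) treat convex estimation with independent errors, and Liu and Mu (2026) treat FIR models. Hodgson (2004) allows general dependence among conditionally symmetric innovations in a location model. These works do not address a nonparametric noise process that is fed back to the input.

Another line of work relies on the excitation instead of a noise model. It includes closed-loop instrumental variables (Gilson and Van den Hof, 2005) and randomized methods for arbitrary noise (Goldenshluger and Polyak, 1993; Campi and Weyer, 2010). These give consistency or valid confidence sets, but not optimal accuracy among all estimators.

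We answer the question for stationary ergodic noise with finite variance and Fisher information, in a smooth, incrementally stable loop with i.i.d. excitation. No mixing, Markov or linearity property of the noise is assumed.

Feedback raises two difficulties. First, a change of the plant can be partly imitated by a change of the noise distribution. We determine exactly which part, and prove local asymptotic normality for the corresponding perturbation, with a possibly nonlinear controller. Second, the optimal instruments depend on the controller and on both the past and the future of the noise. They must be learned from one trajectory, although the ergodic theorem provides no convergence rate. We resolve this by conditioning on the noise and integrating by parts. For linear controllers, the excitation need not be measured: a high-order ARX model of the *controller* recovers it without loss of efficiency.

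Several ingredients are borrowed. Growing sets of moment conditions were used for adaptation by Newey (1988). Our criterion is a form of score matching (Hyvärinen, 2005), and we control its overfitting with the device of Stein (1981). Centering a score over a randomized input, and modeling the input instead of the disturbance, are known from causal inference with independent subjects (Robins et al., 1992; Robins, 1994).

Section 2 states the assumptions, and Section 3 describes the algorithms. Section 4 contains the bound, its attainment, and the comparisons with PEM and with open-loop experiments. Section 5 gives two examples. The proofs are in the appendices.

## 2 Preliminaries

### 2.1 Notation

- $q^{-1}$ is the delay operator. Inside frequency integrals, which run over $[-\pi,\pi]$, $q=e^{i\omega}$.
- $\|\cdot\|$ is the Euclidean or spectral norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|X\|_2=(\mathbb E\|X\|^2)^{1/2}$.
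- $v$ denotes the whole sequence $\{v_t\}_{t\in\mathbb Z}$, and $v_{<t}$, $v_{\le t}$ denote its past. We write $\partial_j=\partial/\partial v_j$.
- $\Phi_X$ is the spectral density of a stationary process $X$ (of the absolutely continuous part, if there is a singular part).
- $C$ is a generic constant that does not depend on the sample size $N$.

### 2.2 Assumptions

**Assumption 1 (True system and parametric model).** The scalar system starts at rest, and
$$y_t=G(q,\theta_0)u_t+v_t,\qquad t\ge1,\tag{1}$$
where
$$G(q,\theta)=\frac{L(q,\theta)}{F(q,\theta)}=\frac{l_1q^{-1}+\dots+l_{m_l}q^{-m_l}}{1+f_1q^{-1}+\dots+f_{m_f}q^{-m_f}}$$
and $\theta=[f_1\ \dots\ f_{m_f}\ l_1\ \dots\ l_{m_l}]^\top\in\mathbb R^d$. We write $G_0,L_0,F_0$ for the values at $\theta_0$, and $\nabla G$ for the gradient there. The filter $1/F_0$ is stable, and the entries of $\nabla G$ are linearly independent.

The last condition holds when $L_0$ and $F_0$ are coprime and have the stated degrees.

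**Definition 1 (Score).** A stationary process $v$ has *finite Fisher information* if there is a square-integrable function $s_0$ of $v$ such that
$$\mathbb E[s_0\phi(v)]=\mathbb E[\partial_0\phi(v)]\tag{2}$$
for every bounded $C^1$ function $\phi$ of finitely many coordinates with bounded gradient. The shifts $s_t$ of $s_0$ form the *score process*.

Thus, $-s_t$ is the logarithmic derivative of the conditional density of $v_t$ given all other samples.

**Assumption 2 (Noise).** The process $v$ is strictly stationary and ergodic, with finite variance and finite Fisher information.

For example, take any stationary ergodic disturbance with finite variance, and add independent white Gaussian sensor noise $e_t$, however weak. The sum satisfies Assumption 2, with $s_t=\mathbb E[e_t\mid v]/\mathbb Ee_t^2$.

**Assumption 3 (Input).** The controller computes $u_t$ from $y_1,\dots,y_t$ and an excitation $w_1,\dots,w_t$, subject to the following conditions.

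1. The sequence $\{w_t\}_{t\in\mathbb Z}$ is i.i.d. and independent of $v$, with zero mean, variance $\sigma_w^2>0$ and finite fourth moment.
2. For all sequences $w$ and $v$, the loop with plant $G_0$ produces
$$u_t=U\big((w_t,\dots,w_1,0,\dots),(v_t,\dots,v_1,0,\dots)\big),$$
where
$$|U(a,b)-U(a',b')|\le\sum_{k\ge0}\lambda_k\big(|a_k-a'_k|+|b_k-b'_k|\big),\qquad\sum_k\sqrt k\,\lambda_k<\infty.\tag{3}$$
The function $U$ is defined whenever $\sum_k\lambda_k(|a_k|+|b_k|)<\infty$, and is $C^1$ in every finite set of coordinates of $b$.
3. For the stationary input $\bar u_t=U((w_t,w_{t-1},\dots),(v_t,v_{t-1},\dots))$, the series $\alpha(q)=\sum_{k\ge0}\mathbb E[\bar u_kw_0]q^{-k}$ is not identically zero.

Condition 2 expresses incremental stability. Condition 3 holds, for instance, when $w_t$ enters $u_t$ additively.

**Definition 2 (Linear controller).** The controller is *linear* if
$$u_t=\sum_{k\ge1}\big(\kappa^u_ku_{t-k}+\kappa^y_ky_{t-k+1}\big)+w_t\tag{4}$$
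with absolutely summable coefficients.

This covers $u_t=r_t-K(q)y_t$ with $r_t=F_r(q)w_t$, provided that $F_r$ is monic and that $1/F_r$ and $K/F_r$ are stable.

**Assumption 4 (Order).** The integer $n=n(N)$ satisfies $n\to\infty$ and $n^4/N\to0$.

### 2.3 Prediction Error Method

Consider a linear loop, and let $\Phi^r_u$ be the spectrum of the part of the input that is driven by the excitation. Under their assumptions, Forssell and Ljung (1999) and Galrinho et al. (2017) obtain the asymptotic covariance $\mathcal I_{\rm PEM}^{-1}$ for an infinite-order noise model, where
$$\mathcal I_{\rm PEM}=\frac1{2\pi}\int\nabla G\,\nabla G^*\,\frac{\Phi^r_u}{\Phi_v}\,d\omega.\tag{5}$$
Galrinho et al. write this matrix as $M/\sigma_{\rm o}^2$. We use it only for comparison.

## 3 Weighted Least-Squares Algorithms

Let $\varphi_t=[-y_{t-1}\ \dots\ {-y_{t-m_f}}\ \ u_{t-1}\ \dots\ u_{t-m_l}]^\top$ and $\varepsilon_t(\theta)=y_t-\varphi_t^\top\theta$. For $t>d$,
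$$\varepsilon_t(\theta_0)=\xi_t:=F_0(q)v_t.\tag{6}$$
At the true parameter, the residual sequence is therefore independent of the excitation. Both algorithms fit this relation. As in WNSF, a least-squares estimate is refined by one weighted least-squares step. We write $\langle X_t\rangle$ for the average over $\mathcal T=\{2n+d+1,\dots,N-n\}$.

The first step uses $\zeta_t=[w_{t-1}\ \ w_{t-2}/2\ \dots\ w_{t-n}/n]^\top$ and $R=\langle\zeta_t\varphi_t^\top\rangle$ to compute
$$\hat\theta^{\rm LS}_N=(R^\top R)^{-1}R^\top\langle\zeta_ty_t\rangle.\tag{7}$$

The second step forms nonlinear correlations. Enumerate as $g_1,g_2,\dots$ the sines and cosines of all finite sums
$$\sum_{k\ge0}a_kw_{t-k}+\sum_{k\in\mathbb Z}b_k\varepsilon_{t+k}(\theta)$$
with rational coefficients, in such a way that $g_i$ involves only indices $|k|\le i$. Scale $g_i$ by $i^{-4}(1+\|b\|)^{-2}$, and call the result $g_{i,t}(\theta)$. Let $\psi_t(\theta)\in\mathbb R^n$ have entries
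$$\psi_{i,t}(\theta)=g_{i,t}(\theta)-\int g_{i,t}(\theta)\,\mathbb P(dw_t).\tag{8}$$
The integral acts only on the explicit argument $w_t$, and is given by the characteristic function of the excitation. At $\theta=\hat\theta_N^{\rm LS}$, compute
$$Q=\Big\langle\sum_l\frac{\partial\psi_t}{\partial\varepsilon_l}\varphi_l^\top\Big\rangle,\qquad V=\langle\psi_t\psi_t^\top\rangle,\qquad W=(V+\rho I)^{-1},\qquad\rho=n^{-1/2}.\tag{9}$$

The third step solves the linearization of $\langle\psi_t(\theta)\rangle=0$ by weighted least squares:
$$\hat\theta^{\rm WLS}_N=\hat\theta^{\rm LS}_N+(Q^\top WQ)^{-1}Q^\top W\langle\psi_t(\hat\theta^{\rm LS}_N)\rangle.\tag{10}$$
The inverses exist with probability tending to one. Otherwise, the estimates may be defined arbitrarily.

**Algorithm 1 (Recorded excitation with known distribution).**

1. Compute the initial estimate (7).
2. Compute the matrices (9) from the functions (8).
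3. Compute the final estimate (10).

If only $u$ and $y$ are available, we reconstruct the excitation. Let $X$ have the rows $[u_{t-1}\ \dots\ u_{t-n}\ \ y_t\ \dots\ y_{t-n+1}]$ for $n+d<t\le N$, and let $\mathbf u$ collect the corresponding $u_t$. The regularized ARX residuals are
$$\hat{\mathbf w}=\mathbf u-X(X^\top X+N^{-1}I)^{-1}X^\top\mathbf u.\tag{11}$$
In this case we enumerate only the functions $g_i$ with $a=0$, and take
$$\psi_{i,t}(\theta)=\hat w_t\,g_{i,t}(\theta).\tag{12}$$

**Algorithm 2 (Input and output only).**

1. Compute the residuals (11).
2. Run Algorithm 1 with $\hat w$ in place of $w$, and (12) in place of (8).

## 4 Theoretical Analysis

We first derive the bound, then show that both algorithms attain it, and finally examine its consequences.

### 4.1 The Information Bound

Let $x_t=\nabla G(q)u_t$, let $\bar x_t=\nabla G(q)\bar u_t$ be its stationary version, and let $m_t=\mathbb E[\bar x_t\mid v]$. The operators
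$$P_j=\mathbb E[\,\cdot\mid v,w_{\le j}]-\mathbb E[\,\cdot\mid v,w_{<j}]$$
are mutually orthogonal projections. Each isolates the effect of one excitation sample, with the whole noise path held fixed. Define
$$D_j=\sum_{t>j}s_t\,P_j\bar x_t,\qquad S_N=\frac1{\sqrt N}\sum_{j=1}^ND_j,\tag{13}$$
and
$$\mathcal I=\mathbb E[D_0D_0^\top]=\sum_{k\in\mathbb Z}\mathbb E\big[s_0s_k\operatorname{Cov}(\bar x_0,\bar x_k\mid v)\big].\tag{14}$$
Appendix A shows that these series converge, that the two expressions agree, and that $S_N\to\mathcal N(0,\mathcal I)$ in distribution.

For $h\in\mathbb R^d$, let $\mathbb P_{N,h}$ be the distribution of $\{w_t,u_t,y_t\}_{t=1}^N$ when the controller is unchanged, the plant parameter is $\theta_{N,h}=\theta_0+h/\sqrt N$, and the noise is $v_t-h^\top m_t/\sqrt N$. This change of the noise hides as much as possible of the change of the plant.

**Theorem 1.** *Let Assumptions 1–3 hold. Then $\mathcal I$ is positive definite. For each $h$, the perturbed noise satisfies Assumption 2 for large $N$, and, under $h=0$,*
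$$\log\frac{d\mathbb P_{N,h}}{d\mathbb P_{N,0}}=h^\top S_N-\tfrac12h^\top\mathcal Ih+o_P(1).\tag{15}$$
*Let $\hat\theta_N$ be any estimator, which may use the excitation and the controller. For every loss $\mathcal L\ge0$ with closed, convex and symmetric sublevel sets,*
$$\sup_{\mathcal H\subset\mathbb R^d\text{ finite}}\ \liminf_{N\to\infty}\ \max_{h\in\mathcal H}\ \mathbb E_{N,h}\,\mathcal L\big(\sqrt N(\hat\theta_N-\theta_{N,h})\big)\ \ge\int\mathcal L\,d\mathcal N(0,\mathcal I^{-1}).\tag{16}$$
*If $\sqrt N(\hat\theta_N-\theta_{N,h})$ has the same limit distribution under $\mathbb P_{N,h}$ for all $h$, that limit is the convolution of $\mathcal N(0,\mathcal I^{-1})$ with another distribution.*

**Proof.** See Appendix B. ∎

In particular, any additive component of the input that is a function of the noise alone contributes nothing to $\mathcal I$, however nonlinear that function is.

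### 4.2 Asymptotic Efficiency

**Theorem 2.** *Let Assumptions 1–4 hold. Then Algorithm 1 satisfies*
$$\sqrt N(\hat\theta^{\rm WLS}_N-\theta_0)=\mathcal I^{-1}S_N+o_P(1),\qquad Q^\top WQ=\mathcal I+o_P(1).\tag{17}$$
*For every $h$, $\sqrt N(\hat\theta_N^{\rm WLS}-\theta_{N,h})\to\mathcal N(0,\mathcal I^{-1})$ in distribution under $\mathbb P_{N,h}$. Hence, equality holds in (16) when the loss is also bounded and continuous.*

**Proof.** See Appendix C. ∎

The same choice of $n(N)$ works for every admissible noise process and controller. The second part of (17) provides asymptotically exact confidence ellipsoids.

**Theorem 3.** *Let Assumptions 1–4 hold, and let the controller be linear with*
$$\sqrt N\sum_{k>n}\big(|\kappa_k^u|+|\kappa_k^y|\big)\to0.\tag{18}$$
*Then all conclusions of Theorem 2 hold for Algorithm 2.*

**Proof.** See Appendix D. ∎

For exponentially decaying coefficients, $n=\lfloor N^{1/5}\rfloor$ satisfies (18). In such loops, it costs nothing asymptotically to be ignorant of the controller, the reference signal and the distribution of that signal.

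### 4.3 Comparison with PEM and with Open Loop

Let $\tilde u_t=\bar u_t-\mathbb E[\bar u_t\mid v]$. In an open or a linear loop, the conditional covariances in (14) are not random. Since $s$ has a spectral density (Appendix A), Parseval's relation then gives
$$\mathcal I=\frac1{2\pi}\int\nabla G\,\nabla G^*\,\Phi_{\tilde u}\,\Phi_s\,d\omega.\tag{19}$$
In a linear loop, $\Phi_{\tilde u}=\Phi_u^r$. Thus (19) is (5) with the inverse noise spectrum replaced by the spectrum of the score.

**Theorem 4.** *Let Assumptions 1–3 hold with a linear controller. Let the noise spectrum be absolutely continuous, with density bounded above and away from zero. If $v$ is Gaussian, then $\mathcal I=\mathcal I_{\rm PEM}$. Otherwise, $\mathcal I-\mathcal I_{\rm PEM}$ is positive definite.*

**Proof.** See Appendix E. ∎

In this setting, the covariance of semi-parametric WNSF is optimal among all estimators, in the sense of (16), when the noise is Gaussian. For any other noise, Algorithm 1 improves on it in every parameter direction, and so does Algorithm 2 under (18).

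For Gaussian noise and linear feedback, it is known that an open-loop experiment with the same input spectrum is at least as accurate (Forssell and Ljung, 1999; Agüero and Goodwin, 2007). The next theorem determines how far this principle extends. Let
$$\mathcal I_{\rm ol}=\frac1{2\pi}\int\nabla G\,\nabla G^*\,\Phi_{\bar u}\,\Phi_s\,d\omega,$$
which by (19) is the information in any admissible open-loop experiment with input spectrum $\Phi_{\bar u}$.

**Theorem 5.** *Let Assumption 2 hold. Then $\mathcal I\le\mathcal I_{\rm ol}$ for all plants and controllers satisfying Assumptions 1 and 3 if and only if*
$$\mathbb E[s_{-k}s_0\mid v_{<0}]\ \text{ is almost surely constant for every }k\ge0.\tag{20}$$
*Under (20), formula (19) also holds for nonlinear controllers.*

**Proof.** See Appendix E. ∎

## 5 Examples

### 5.1 Filtered independent noise

Let $v_t=H(q)e_t$, with $H$ and $H^{-1}=\sum_ka_kq^{-k}$ causal and stable. Let $e_t$ be i.i.d. with finite variance, density $p_e$, score $\ell=-p_e'/p_e$ and Fisher information $J_e<\infty$. Integration by parts gives $s_t=\sum_{k\ge0}a_k\ell(e_{t+k})$. Hence $\Phi_s=J_e/|H|^2$, and (20) holds. For every admissible controller,
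$$\mathcal I=\frac{J_e}{2\pi}\int\nabla G\,\nabla G^*\,\frac{\Phi_{\tilde u}}{|H|^2}\,d\omega.$$
The counterpart of $\Phi_u^r$ under nonlinear feedback is therefore the spectrum of $\bar u-\mathbb E[\bar u\mid v]$.

### 5.2 White noise for which feedback helps

Draw a phase $\vartheta$ uniformly from $\{0,\dots,p-1\}$. Given $\vartheta$, let the $v_t$ be independent. They are standard normal, except when $t\equiv\vartheta\pmod p$. At those times, $v_t$ is an equal mixture of $\mathcal N(\pm\sqrt{1-\epsilon^2},\epsilon^2)$, whose Fisher information $J_\epsilon$ tends to infinity as $\epsilon\to0$.

This noise is stationary and ergodic. It is a martingale difference with unit conditional variance, so it also meets the noise assumption of Galrinho et al. (2017). By the law of large numbers, $\vartheta$ is a function of the past of $v$. The scores are those of the individual samples given $\vartheta$, and $\Phi_s=J:=(J_\epsilon+p-1)/p$.

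Consider $G=\theta q^{-1}$ and a white input of unit variance. In open loop, $\mathcal I_{\rm PEM}=1$ and $\mathcal I=J$. Now let the controller compute $v_t=y_t-\theta_0u_{t-1}$ and apply $u_t=b_tw_t$, where the $w_t$ are random signs. Here $b_t\ge0$ is a smooth function of finitely many samples of $v_{\le t}$, with $\mathbb Eb_t^2=1$. The input is again white with unit variance, and $\mathcal I=\mathbb E[s_1^2b_0^2]$.

Letting $b_t$ approximate $\sqrt p\,\mathbf 1\{t+1\equiv\vartheta\}$ boundedly brings $\mathcal I$ arbitrarily close to $J_\epsilon$. Since $J_\epsilon/J\to p$ as $\epsilon\to0$, the gain from feedback has no upper bound. As is usual in experiment design, this controller depends on the true system. Algorithm 1 realizes the gain without knowing the controller.

## 6 Conclusion

We determined the best asymptotic accuracy for a stable rational plant in a smooth, incrementally stable, randomly excited loop, when the noise is an unknown stationary ergodic process with finite variance and Fisher information. A fixed number of least-squares steps attains it. For linear controllers satisfying (18), input and output data suffice.

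The results are asymptotic for each fixed noise distribution, and we make no claim about the sample size at which the gains appear. Deterministic references are not covered. Whether the bound can be attained with an unknown nonlinear controller and an unrecorded excitation remains open.

## Appendix A. Auxiliary Results

The pair $(w,v)$ is ergodic, since it is the product of an i.i.d. process and an ergodic one. Conditional expectations given $v$ and part of $w$ are always computed by integrating out the remaining $w_j$. By (3), this preserves continuous differentiability in $v$.

### Fading memory

Let $X_t$ be any of $u_t,y_t,x_t,\varphi_t$, and let $\bar X_t$ be its stationary version. These signals are obtained from $u$ and $v$ by exponentially stable filters. We may therefore enlarge $\{\lambda_k\}$, keeping $\sum\sqrt k\lambda_k<\infty$ and setting $\lambda_k=0$ for $k<0$, so that $\bar X_t$ is $\lambda_{t-j}$-Lipschitz in $w_j$ and in $v_j$, and
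$$\begin{gathered}\|P_j\bar X_t\|\le\lambda_{t-j}(1+|w_j|),\qquad\sum_{t=1}^N\|X_t-\bar X_t\|_2=o(\sqrt N),\\ \|(1+|w_j|)X_t\|_2+\|(1+|w_j|)\bar X_t\|_2\le C.\end{gathered}\tag{A.1}$$
The second bound uses $\sum_k\min(k,N)\lambda_k=o(\sqrt N)$. The third uses $\mathbb Ew_t^4<\infty$ and the independence of $w$ and $v$.

### Concentration given the noise

Every square-integrable $Y$ satisfies $Y-\mathbb E[Y\mid v]=\sum_jP_jY$. If $\|P_jY_t\|_2\le c_{t-j}$, then, grouping the terms by $t-j$ and using orthogonality,
$$\big\|\langle Y_t-\mathbb E[Y_t\mid v]\rangle\big\|_2\le|\mathcal T|^{-1/2}\sum_kc_k.\tag{A.2}$$
Moreover, $\|P_jY\|_2$ is at most the $L^2$ norm of the change in $Y$ when $w_j$ is replaced by an independent copy (cf. Wu, 2005).

By (A.1) and independence, $\|s_tP_j\bar x_t\|_2\le C\lambda_{t-j}$. Hence $D_j$ is a square-integrable, stationary, ergodic martingale difference sequence for the filtration $\sigma(v,w_{\le j})$. The central limit theorem for such sequences (Billingsley, 1961) gives $S_N\to\mathcal N(0,\mathcal I)$. The second form in (14) follows from stationarity and
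$$\operatorname{Cov}(\bar x_0,\bar x_k\mid v)=\sum_j\mathbb E[P_j\bar x_0(P_j\bar x_k)^\top\mid v].$$
These covariances are bounded by a summable deterministic sequence.

### Integration by parts

Let $\phi(w,v)$ be $C^1$ in $v_j$, with $\phi$, $\partial_j\phi$ and $s_j\phi$ integrable. Then
$$\mathbb E[s_j\phi]=\mathbb E[\partial_j\phi].\tag{A.3}$$
To see this, apply (2) to products of a function $g(v_j)$ and a function of other coordinates. This gives $\mathbb E[s_jg(v_j)-g'(v_j)\mid v_i,\,i\ne j]=0$. By separability, the identity holds almost surely for all compactly supported $C^1$ functions $g$ at once. Apply it to $\phi\,\chi(v_j/r)$ for a smooth cutoff $\chi$, integrate over the other variables, and let $r\to\infty$.

The variable $P_t\bar x_j$ does not depend on $v_j$. Thus, if $\phi$ is $C^1$ in each $v_j$, and $|\phi|$ and $|\partial_j\phi|$ are bounded by $1+|w_t|$ times a square-integrable function of $v$, then
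$$\mathbb E[\phi D_t]=\sum_{j>t}\mathbb E[\partial_j\phi\;P_t\bar x_j].\tag{A.4}$$

### Approximation of the score

By (A.3), $\mathbb E[s_t\mid v_{<t}]=0$. Approximate $s_t$ by a bounded function of finitely many coordinates, and subtract its conditional mean given $v_{<t}$. For each $\epsilon>0$, this yields an integer $k\ge1$ and a bounded stationary process $s^\epsilon$ with
$$\|s_t-s_t^\epsilon\|_2\le\epsilon,\qquad s^\epsilon_t\text{ a function of }v_{<t+k},\qquad\mathbb E[s_t^\epsilon\mid v_{<t}]=0.\tag{A.5}$$
The process $s^\epsilon$ has finitely many nonzero autocovariances. Absolute continuity of the spectral measure is preserved under $L^2$ limits, so $s$ has a spectral density.

### Density of the correlation functions

Trigonometric polynomials with rational frequencies are dense in $L^2$ of any probability measure on $\mathbb R^k$. Also, $\xi$ and $v$ generate the same $\sigma$-algebra, because $1/F_0$ is stable. At $\theta_0$, the function (8) equals $P_tg_{i,t}$, so these functions span a dense subspace of the range of $P_t$. Likewise, the functions (12) with $\hat w=w$ span a dense subspace of $\{w_t\nu(v):\nu\in L^2\}$.

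## Appendix B. Proof of Theorem 1

### Positivity

Taking $\phi=w_0v_k$ in (A.4) gives $\mathbb E[w_0v_kD_0]=\mathbb E[w_0\bar x_k]$ for $k\ge1$. These are the coefficients of $\alpha(q)\nabla G(q)$. If $c^\top D_0=0$, then $\alpha\,c^\top\nabla G=0$, and hence $c=0$.

### The perturbed noise

Fix $h$, and put $\delta=h/\sqrt N$. The process $v'_t=v_t-\delta^\top m_t$ is stationary and ergodic, with finite variance. For large $N$, the Jacobian $[\partial_jv_i']$ has an inverse $\Gamma$, given by a Neumann series. The entries $\Gamma_{j0}$ are bounded by a summable sequence and depend only on $v_{<j}$. By the chain rule and (A.3),
$$\mathbb E[(\partial_0\phi)(v')]=\sum_j\mathbb E\big[\Gamma_{j0}\,\partial_j\{\phi(v')\}\big]=\mathbb E\Big[\phi(v')\sum_j\Gamma_{j0}s_j\Big].$$
So $v'$ has the square-integrable score $\mathbb E[\sum_j\Gamma_{j0}s_j\mid v']$.

### A path between the two experiments

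Put $z_t=y_t-G_0(q)u_t$. Whatever the actual plant is, $(u,y)$ solves the loop equations with plant $G_0$ and disturbance $z$. The input vector is therefore $\mathbf U(z)$, where $\mathbf U$ is given by Assumption 3 and its dependence on $w$ is suppressed. The data are equivalent to $(w_t,z_t)_{t=1}^N$.

For $\tau\in[0,1]$, let $\Delta_\tau$ be the strictly lower triangular $N\times N$ Toeplitz matrix of $G(q,\theta_0+\tau\delta)-G_0(q)$. Let $\mathbf v,\mathbf m,\mathbf x\in\mathbb R^N$ have the entries $v_t$, $\delta^\top m_t$ and $\delta^\top x_t$, with $x_t$ taken from the unperturbed loop. We realize $\mathbb P_{N,\tau h}$ through the recursion
$$z^\tau=\mathbf v-\tau\mathbf m+\Delta_\tau\mathbf U(z^\tau).\tag{B.1}$$
A dot denotes differentiation in $\tau$, and $\partial$ denotes the Jacobian with respect to $\mathbf v$. Differentiating (B.1) in both ways gives
$$\dot z^\tau=(\partial z^\tau)\,b^\tau,\qquad b^\tau=(I-\tau\,\partial\mathbf m)^{-1}\big(\dot\Delta_\tau\mathbf U(z^\tau)-\mathbf m\big).$$
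By triangularity, $b_t^\tau$ depends only on $w$ and $v_{<t}$.

The matrices $\Delta_\tau$, $\dot\Delta_\tau$ and $\partial\mathbf m$ have norms at most $CN^{-1/2}$, and $\|\ddot\Delta_\tau\|\le C/N$. The map $\mathbf U$ is $C$-Lipschitz, and $\mathbf x=\dot\Delta_0\mathbf U(\mathbf v)$. The variable $\Theta=N^{-1/2}\|\mathbf U(\mathbf v)\|+\|\mathbf m\|$ satisfies $\mathbb E\Theta^2\le C$. Consequently, for large $N$,
$$\begin{gathered}\|z^\tau-\mathbf v\|\le C\Theta,\\ \|z^\tau-\mathbf v-\tau(\mathbf x-\mathbf m)\|+\|b^\tau-(\mathbf x-\mathbf m)\|\le C\Theta/\sqrt N.\end{gathered}\tag{B.2}$$

Let $\phi(w,z)$ be bounded and $C^1$ in $z$, with bounded gradient. Since $b_t^\tau$ does not depend on $v_t$, (A.3) gives
$$\frac d{d\tau}\mathbb E\phi(w,z^\tau)=\sum_{t=1}^N\mathbb E\big[b_t^\tau\,\partial_t\{\phi(w,z^\tau)\}\big]=\mathbb E[\phi(w,z^\tau)\,T^\tau],\tag{B.3}$$
where $T^\tau=\sum_{t=1}^Ns_tb_t^\tau$.

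### The score along the path

We claim that
$$\sup_\tau\mathbb E|T^\tau-h^\top S_N|\to0.\tag{B.4}$$
Let $\varrho=b^\tau-(\mathbf x-\mathbf m)$. Then $\mathbb E\|\varrho\|^2\le C/N$, and $\varrho_t$ depends only on $w$ and $v_{<t}$. With $s^\epsilon$ from (A.5), the Cauchy–Schwarz inequality gives $\mathbb E|\sum_t(s_t-s_t^\epsilon)\varrho_t|\le C\epsilon$. Terms $s_t^\epsilon\varrho_t$ that are at least $k$ apart are orthogonal, so $\mathbb E(\sum_ts_t^\epsilon\varrho_t)^2\le C_\epsilon/N$. As $\epsilon$ is arbitrary, the contribution of $\varrho$ vanishes in $L^1$, uniformly in $\tau$.

By (A.1), replacing $x_t$ by $\bar x_t$ also costs $o(1)$ in $L^1$. What remains is
$$\delta^\top\sum_{t=1}^Ns_t(\bar x_t-m_t)=\delta^\top\sum_{k\ge1}\sum_{t=1}^Ns_tP_{t-k}\bar x_t.$$
The variable $h^\top S_N$ is the same expression with $t$ running from $k+1$ to $N+k$. For each $k$, the inner sums differ in at most $2k$ orthogonal terms. The difference therefore has $L^2$ norm at most $CN^{-1/2}\sum_k\sqrt k\lambda_k$. This proves (B.4).

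### An observable approximation

Fix $\epsilon\in(0,1)$. Choose a finite linear combination $f_t$ of the functions (8) at $\theta_0$ with $\|f_t-h^\top D_t\|_2\le\epsilon$. It is a function of finitely many coordinates of $(w,v)$. Define
$$Z(w,z)=N^{-1/2}\sum_tf_t(w,z),$$
where the sum includes those $t$ for which all coordinates involved lie in $\{1,\dots,N\}$. Orthogonality gives $\|Z(w,\mathbf v)-h^\top S_N\|_2\le\epsilon+o(1)$.

The gradient of $Z$ in $z$ has norm at most $C_\epsilon$, and its Hessian has norm at most $C_\epsilon N^{-1/2}$. By (B.2), uniformly in $\tau$ and in $L^1$,
$$Z(w,z^\tau)=Z(w,\mathbf v)+\frac\tau N\sum_t\sum_j\partial_jf_t\;h^\top(x_j-m_j)+o(1).$$
We have $P_t\partial_jf_t=\partial_jf_t$. Hence (A.1), the ergodic theorem and (A.4) show that the coefficient of $\tau$ converges in $L^1$ to
$$\sum_j\mathbb E[\partial_jf_0\,h^\top P_0\bar x_j]=\mathbb E[f_0\,h^\top D_0].$$
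This differs from $\iota:=h^\top\mathcal Ih$ by at most $C\epsilon$. Together with (B.4),
$$\limsup_N\ \sup_\tau\ \mathbb E\big|T^\tau-Z(w,z^\tau)+\tau\iota\big|\le C\epsilon,\tag{B.5}$$
where $C$ does not depend on $\epsilon$.

### The likelihood ratio

Let $\chi$ be smooth, with values in $[0,1]$, equal to one on $[-r,r]$ and zero outside $[-r-1,r+1]$. For $\phi$ as in (B.3) with $|\phi|\le1$, put $\phi_\tau=\phi\,\chi(Z)\,e^{-\tau Z+\tau^2\iota/2}$. The product rule and (B.3) give
$$\frac d{d\tau}\mathbb E\phi_\tau(w,z^\tau)=\mathbb E\big[\phi_\tau(w,z^\tau)\{T^\tau-Z(w,z^\tau)+\tau\iota\}\big].$$
Integrate over $\tau$, use (B.5), and take the supremum over $\phi$. The measures $\chi(Z)e^{-Z+\iota/2}\,\mathbb P_{N,h}$ and $\chi(Z)\,\mathbb P_{N,0}$ then differ in total variation by at most $C_r\epsilon+o(1)$, with $C_r$ independent of $\epsilon$.

Let $\Lambda_N$ be the density of the absolutely continuous part of $\mathbb P_{N,h}$ with respect to $\mathbb P_{N,0}$. It follows that
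$$\mathbb E_{N,0}\big[\chi(Z)\,|\Lambda_Ne^{-Z+\iota/2}-1|\big]\le C_r\epsilon+o(1).$$
Also, $\mathbb P_{N,0}(|Z|>r)\le C/r^2$, and $Z$ is within $\epsilon+o(1)$ of $h^\top S_N$ in $L^2$. Letting $N\to\infty$, then $\epsilon\to0$, and then $r\to\infty$ proves (15).

Applying (15) to the coordinate vectors shows that $S_N$ equals a function of the data up to $o_P(1)$. The family is thus locally asymptotically normal with nonsingular information $\mathcal I$. The last two assertions of Theorem 1 are the local asymptotic minimax theorem and the convolution theorem for such families (van der Vaart and Wellner, 1996, Section 3.11). ∎

## Appendix C. Proof of Theorem 2

We treat both algorithms together until the last step, writing $\hat w=w$ for Algorithm 1. For Algorithm 2 we use the bound
$$\sum_{t=n+d+1}^N(\hat w_t-w_t)^2=O_P(n),\tag{C.1}$$
whose proof in Appendix D does not depend on this appendix. For a linear controller, $P_j\bar x_t$ is a deterministic multiple of $w_j$, so
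$$D_t=w_t\nu_t,\qquad\nu_t\text{ a function of }v,\qquad\mathbb E[\nu_t\mid v_{\le t}]=0.\tag{C.2}$$
Put $\delta_N=\sqrt{n/N}$.

### The initial estimate

Suppose first that the true $w$ is used. For each $k$, the variables $w_{t-k}\xi_t$ are uncorrelated over $t$, so $\langle\zeta_t\xi_t\rangle=O_P(N^{-1/2})$. Row $k$ of $R$ converges in probability to $k^{-1}\mathbb E[w_0\bar\varphi_k^\top]$. The vectors $\mathbb E[w_0\bar\varphi_k]$ are the coefficients of $F_0\,\alpha\,\nabla G$, so finitely many of them span $\mathbb R^d$. The smallest singular value of $R$ is therefore bounded away from zero with probability tending to one.

By (C.1), using $\hat w$ changes $R$ and $\langle\zeta_t\xi_t\rangle$ by $O_P(\delta_N)$. In both cases,
$$\hat\theta_N^{\rm LS}-\theta_0=O_P(\delta_N).\tag{C.3}$$

### Conditioning on the noise

From now on, $\psi_t$ without an argument is evaluated at $\theta_0$ and the true $w$. The scaling of the $g_i$ ensures that
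$$\begin{gathered}\|\psi_t\|\le C(1+|w_t|),\qquad\|\partial_l\psi_t\|\le\gamma_{l-t}(1+|w_t|),\\ \|\partial_j\partial_l\psi_t\|\le\gamma_{j-t,l-t}(1+|w_t|),\end{gathered}\tag{C.4}$$
for summable arrays $\gamma$ that do not depend on $n$. Indeed, entry $i$ has $O(i^2)$ nonzero derivatives of order at most two, each bounded by $Ci^{-4}(1+|w_t|)$. The same bounds hold for derivatives with respect to the residuals, at all values of the arguments.

Define the following functions of the noise alone:
$$\bar V=\big\langle\mathbb E[\psi_t\psi_t^\top\mid v]\big\rangle,\qquad\bar Q=\Big\langle\sum_l\mathbb E\Big[\frac{\partial\psi_t}{\partial\xi_l}\bar\varphi_l^\top\Bigm|v\Big]\Big\rangle,\qquad\bar A=(\bar V+\rho I)^{-1}\bar Q.$$
We will not need them to be close to any deterministic matrices. We claim that
$$\|V-\bar V\|+\|Q-\bar Q\|=O_P(\delta_N).\tag{C.5}$$

In (9), replace successively $\hat w$ by $w$, $\hat\theta^{\rm LS}_N$ by $\theta_0$, and $\varphi$ by $\bar\varphi$. By (C.1), (C.3), (C.4) and (A.1), each replacement costs $O_P(\delta_N)$. Then apply (A.2).

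For entry $(i,i')$ of $\psi_t\psi_t^\top$, at most $\max(i,i')+1$ projections are nonzero, so $\sum_kc_k\le C(ii')^{-3}$. For row $i$ of $\sum_l(\partial\psi_t/\partial\xi_l)\bar\varphi_l^\top$, replacing $w_j$ by a copy causes a change of $L^2$ norm at most
$$Ci^{-4}\sum_{|l-t|\le i}\big(\mathbf 1\{t-i\le j\le t\}+\lambda_{l-j}\big),$$
so $\sum_kc_k\le Ci^{-2}$. Both bounds are square summable over the entries. The remaining error is thus $O_P(N^{-1/2})$ in Frobenius norm, which proves (C.5).

The derivatives of $\psi_t$ lie in the range of $P_t$, and $\bar\varphi_l-F_0(q)\bar x_l$ is a function of $v$ alone. Since $\xi=F_0v$, the chain rule gives
$$\bar Q=\Big\langle\sum_l\mathbb E\big[\partial_l\psi_t\,(P_t\bar x_l)^\top\mid v\big]\Big\rangle.\tag{C.6}$$
In particular, $\|\bar Q\|\le C$ and $\|\bar A\|\le C/\rho$. With (C.5), this yields
$$\|WQ-\bar A\|=O_P(\delta_N/\rho^2)=O_P(n\delta_N)=o_P(1).\tag{C.7}$$

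### The weights recover the efficient score

The key observation is that a single noise sample has little influence on $\bar A$. By (C.4) and (C.6),
$$\|\partial_j\bar V\|\le\frac CN\sum_t\gamma_{j-t}\le\frac CN,\qquad\|\partial_j\bar Q\|\le\frac CN\sum_{t,l}\big(\gamma_{j-t,l-t}+\gamma_{l-t}\lambda_{l-j}\big)\le\frac CN.$$
Since $\partial_j\bar A=(\bar V+\rho I)^{-1}\{\partial_j\bar Q-(\partial_j\bar V)\bar A\}$, we obtain $\|\partial_j\bar A\|\le C/(N\rho^2)=Cn/N$.

Let $A$ be a bounded $n\times d$ matrix function of $v$, with continuous partial derivatives of norm at most $\beta$. Define
$$\mathcal R(A)=\big\langle\mathbb E\|A^\top\psi_t-D_t\|^2\big\rangle+\rho\,\mathbb E\|A\|_F^2.$$
Expand the square, and apply (A.4) to the cross term. The derivatives that fall on $\psi_t$ produce (C.6). Those that fall on $A$ contribute at most $C\beta$, by (A.1). Hence,
$$\Big|\mathcal R(A)-\operatorname{tr}\mathcal I-\mathbb E\operatorname{tr}\big\{A^\top(\bar V+\rho I)A-2A^\top\bar Q\big\}\Big|\le C\beta.$$
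For every noise path, $\bar A$ minimizes the trace under the expectation. Therefore, for every deterministic $A$,
$$\mathcal R(\bar A)\le\mathbb E\|A^\top\psi_0-D_0\|^2+\rho\|A\|_F^2+Cn/N.$$
By the density result in Appendix A, and by (C.2) for Algorithm 2, a fixed $A$ with finitely many nonzero rows makes the first term arbitrarily small. We conclude that
$$\mathcal R(\bar A)\to0.\tag{C.8}$$

This has two consequences. First, $\bar A^\top\psi_t-D_t$ lies in the range of $P_t$, because $\bar A$ depends only on $v$. These variables are orthogonal over $t$, and $|\mathcal T|/N\to1$. Thus,
$$\sqrt N\,\bar A^\top\langle\psi_t\rangle=S_N+o_P(1).\tag{C.9}$$
Second, by (C.8) and the Cauchy–Schwarz inequality, $\bar Q^\top\bar A=\bar A^\top\bar V\bar A+\rho\bar A^\top\bar A$ differs from $\langle\mathbb E[D_tD_t^\top\mid v]\rangle$ by $o(1)$ in $L^1$. The latter converges to $\mathcal I$ by the ergodic theorem. With (C.5) and (C.7), we obtain $Q^\top WQ=\mathcal I+o_P(1)$.

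### The final estimate

By (C.1), $\max_t|\hat w_t-w_t|=O_P(\sqrt n)$. By (C.4) and (A.1), the second derivative of $\langle\psi_t(\theta)\rangle$ is then $O_P(\sqrt n)$, uniformly in $\theta$. Expanding around $\hat\theta^{\rm LS}_N$ gives
$$\langle\psi_t(\theta_0)\rangle=\langle\psi_t(\hat\theta_N^{\rm LS})\rangle+Q(\hat\theta_N^{\rm LS}-\theta_0)+O_P(\sqrt n\,\delta_N^2).$$
Moreover, $\langle\psi_t(\theta_0)\rangle=O_P(\delta_N)$ by orthogonality and (C.1), and $\|WQ\|=O_P(\sqrt n)$. Substituting in (10) and using (C.7),
$$Q^\top WQ\,(\hat\theta_N^{\rm WLS}-\theta_0)=\bar A^\top\langle\psi_t(\theta_0)\rangle+O_P(n^2/N).\tag{C.10}$$
The remainder is $o_P(N^{-1/2})$ by Assumption 4.

For Algorithm 1, $\psi_t(\theta_0)=\psi_t$, so (C.9) proves (17). By (15) and (17), the normalized error and the log-likelihood ratio are jointly asymptotically normal, with cross-covariance $h$. Le Cam's third lemma shifts the limit of $\sqrt N(\hat\theta^{\rm WLS}_N-\theta_0)$ by $h$ under $\mathbb P_{N,h}$. This gives the remaining claims. ∎

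## Appendix D. Proof of Theorem 3

We must prove (C.1), and show that using $\hat w$ changes the leading term of (C.10) by $o_P(N^{-1/2})$.

### The controller regression

Let $\Sigma=X^\top X+N^{-1}I$. By (4), $\mathbf u=X\kappa+\mathbf w+\mathbf e$, where $\kappa$ contains the first $2n$ controller coefficients and $\mathbf e$ is the truncation error. By (18), $\|\mathbf e\|=o_P(1)$. We have
$$\hat{\mathbf w}-\mathbf w=-X\Sigma^{-1}X^\top\mathbf w+N^{-1}X\Sigma^{-1}\kappa+(I-X\Sigma^{-1}X^\top)\mathbf e.\tag{D.1}$$
The last two terms have norm at most $N^{-1/2}\|\kappa\|+\|\mathbf e\|=o_P(1)$.

The matrix $\Sigma$ may be ill-conditioned, so we normalize it for each noise path. Put
$$\bar\Sigma=\mathbb E[\Sigma\mid v],\qquad Y=X\bar\Sigma^{-1/2},\qquad\Omega=I+Y^\top Y-\mathbb E[Y^\top Y\mid v].$$
Then $X\Sigma^{-1}X^\top=Y\Omega^{-1}Y^\top$. Since the loop is linear, each column of $Y$ has the form $\mu+B[w_1\ \dots\ w_N]^\top$, where $\mu$ and $B$ are functions of $v$, and $\|\mu\|^2+\sigma_w^2\|B\|_F^2\le1$. We claim that
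$$\|B\|^2\le Cn/N.\tag{D.2}$$

Write (4) as $K_u(q)u_t=K_y(q)y_t+w_t$, and let $\Xi=(K_uF_0-K_yL_0)^{-1}$. The transfer functions from $w$ to $u$ and $y$ are $F_0\Xi$ and $L_0\Xi$. Both $\Xi$ and $\Xi^{-1}$ are causal and absolutely summable, by Assumptions 1 and 3 and Definition 2. Thus, $B$ is a block of the Toeplitz matrix of $\sum_kb_kq^{-k}=p(q)\Xi(q)$, where $p$ is a polynomial of degree at most $n+d$.

Every row of $B$ contains $b_0,\dots,b_{n+d}$, so $\sum_{k\le n+d}b_k^2\le C/N$. These coefficients determine $p$ through the causal filter $\Xi^{-1}$, and so $\sum_kp_k^2\le C/N$. Hence $\|B\|^2\le\sup_\omega|p\,\Xi|^2\le Cn/N$, as claimed.

An entry of $Y^\top Y$ is a quadratic polynomial in $w$. For two columns $(\mu,B)$ and $(\mu',B')$, its variance given $v$ is at most
$$C\big(\|B^\top\mu'\|^2+\|B'^\top\mu\|^2+\|B^\top B'\|_F^2\big)\le Cn/N.$$
Also, given $v$, the row of $Y$ at time $t$ depends only on $w_{<t}$. Therefore,
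$$\|\Omega-I\|=O_P\big(\sqrt{n^3/N}\big),\qquad\mathbb E[Y^\top\mathbf w\mathbf w^\top Y\mid v]\le\sigma_w^2I.\tag{D.3}$$
It follows that $\|Y\|=O_P(1)$ and $\|Y^\top\mathbf w\|=O_P(\sqrt n)$. With (D.1), this proves (C.1).

### The effect on the estimate

Fix a component $i\le d$, and write $(\bar A^\top\psi_t)_i=w_ta_t$ for $t\in\mathcal T$. Put $a_t=0$ otherwise. The vector $\mathbf a$ is a function of $v$, and it remains to prove that
$$\mathbf a^\top(\hat{\mathbf w}-\mathbf w)=o_P(\sqrt N).\tag{D.4}$$
Let $\nu_t$ now denote component $i$ of the vector in (C.2). By (C.8), $\langle\mathbb E(a_t-\nu_t)^2\rangle\to0$. In particular, $\|\mathbf a\|=O_P(\sqrt N)$.

Let $\bar X=\mathbb E[X\mid v]$ and $c=\bar\Sigma^{-1/2}\bar X^\top\mathbf a$. By (D.2), $Y^\top\mathbf a=c+O_P(n)$. By (D.3),
$$\mathbf a^\top Y\Omega^{-1}Y^\top\mathbf w=c^\top Y^\top\mathbf w+O_P(n^{3/2})+\|c\|\,O_P(n^2/\sqrt N).$$
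Given $v$, the first term has second moment at most $\sigma_w^2\|c\|^2$. So (D.4) follows from (D.1) once we show that $\|c\|=o_P(\sqrt N)$.

Because $\bar\Sigma\ge\bar X^\top\bar X+N^{-1}I$, the map $\mathbf a\mapsto c$ is a contraction. By (C.2) and the construction in (A.5), there is a bounded stationary $\nu_t^\epsilon$ within $\epsilon$ of $\nu_t$ in $L^2$, which is a function of $v_{\le t+k}$ and satisfies $\mathbb E[\nu_t^\epsilon\mid v_{\le t}]=0$. Replacing $a_t$ by $\nu_t^\epsilon$ on $\mathcal T$ changes $c$ by at most $(\epsilon+o(1))\sqrt N$ in $L^2$.

The row $\bar X_t^\top$ of $\bar X$ is a function of $v_{\le t}$. Split $\mathcal T$ into residue classes modulo $k$. Within one class, put
$$M_t=\sum_{j\le t}\bar X_j\nu_j^\epsilon,\qquad\Sigma_t=N^{-1}I+\sum_{j\le t}\bar X_j\bar X_j^\top\le\bar\Sigma.$$
As in Lai and Wei (1982), the martingale property gives
$$\mathbb E[M_t^\top\Sigma_t^{-1}M_t]\le\mathbb E[M_{t-k}^\top\Sigma_{t-k}^{-1}M_{t-k}]+C_\epsilon\,\mathbb E[\bar X_t^\top\Sigma_t^{-1}\bar X_t].$$
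Moreover, $\bar X_t^\top\Sigma_t^{-1}\bar X_t\le\log(\det\Sigma_t/\det\Sigma_{t-k})$. Summing over $t$ and over the $k$ classes, and using Jensen's inequality, the modified $c$ satisfies
$$\mathbb E\|c\|^2\le C_\epsilon\,\mathbb E\log\det(I+N\bar X^\top\bar X)\le C_\epsilon\,n\log N=o(N).$$
Since $\epsilon$ is arbitrary, (D.4) follows. The proof now concludes as in Appendix C. ∎

## Appendix E. Proofs of Theorems 4 and 5

### Proof of Theorem 4

Let $s^L$ be the process $v-\mathbb Ev$ filtered by $1/\Phi_v$. Both $\operatorname{Cov}(s_t^L,v_j)$ and, by (A.3), $\operatorname{Cov}(s_t,v_j)$ equal $\mathbf 1\{t=j\}$. So $s-s^L$ is uncorrelated with $v$, and hence with $s^L$. This gives
$$\Phi_s=1/\Phi_v+\Phi_{s-s^L}.$$
For $c\neq0$, the rational function $c^\top\nabla G$ has finitely many zeros. Also, $\Phi_u^r=\sigma_w^2|F_0\Xi|^2>0$, with $\Xi$ as in Appendix D. Comparing (5) with (19), we find that $\mathcal I-\mathcal I_{\rm PEM}$ is zero if $s=s^L$, and positive definite otherwise.

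If $v$ is Gaussian, Gaussian integration by parts shows that $s^L$ satisfies (2), so $s=s^L$. Conversely, suppose that $s=s^L$, and let $Y$ be a centered finite linear combination of the $v_j$. Then $Y=\sum_j\operatorname{Cov}(Y,v_j)s_j$ in $L^2$, and (A.3) gives
$$\mathbb E[Ye^{i\tau Y}]=i\tau\operatorname{Var}(Y)\,\mathbb Ee^{i\tau Y},\qquad\tau\in\mathbb R.$$
This differential equation for the characteristic function shows that $Y$ is Gaussian. ∎

### Proof of Theorem 5

The matrix $\operatorname{Cov}(\bar x_0,\bar x_k\mid v)$ is a function of $v_{<\max(0,k)}$. Under (20), each expectation in (14) therefore factors, which gives (19). The processes $\tilde u$ and $\mathbb E[\bar u\mid v]$ are uncorrelated, so $\Phi_{\tilde u}\le\Phi_{\bar u}$ and $\mathcal I\le\mathcal I_{\rm ol}$.

Suppose now that (20) fails for some $k$. An integrable function of $v_{\le0}$ that is uncorrelated with all trigonometric polynomials in these variables is constant. Hence there is such a polynomial $a_0$ with
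$$\mathbb Ea_0=0,\qquad|a_0|\le\tfrac12,\qquad\mathbb E[s_{1-k}s_1a_0]>0.$$
Let $a_t$ denote its shifts. Take $G=\theta q^{-1}$, and let the $w_t$ be equiprobable signs. The controller computes $v_t=y_t-\theta_0u_{t-1}$ and applies
$$u_t=\begin{cases}w_t\sqrt{1+a_t},&k=0,\\[2pt] w_t/\sqrt2+a_tw_{t-k}+\sqrt{1/2-a_t^2}\;w_tw_{t-1},&k\ge1.\end{cases}$$
For other real values of $w$, the formula is extended by clipping to $[-1,1]$. Assumption 3 then holds.

In both cases, $\mathbb E[\bar u_t\mid v]=0$. For $k=0$, the inputs are uncorrelated given $v$, with conditional variance $1+a_t$. For $k\ge1$, the conditional variance is one, and the only other conditional covariance that can be nonzero is $\operatorname{Cov}(\bar u_t,\bar u_{t-k}\mid v)=a_t/\sqrt2$.

Since $\mathbb Ea_t=0$, the input is white with unit variance, so $\mathcal I_{\rm ol}=\mathbb Es_0^2$. By (14), $\mathcal I-\mathcal I_{\rm ol}$ equals $\mathbb E[s_1^2a_0]$ for $k=0$, and $\sqrt2\,\mathbb E[s_{1-k}s_1a_0]$ for $k\ge1$. In either case it is positive. ∎

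## References

Agüero, J. C. and Goodwin, G. C. (2007). Choosing between open- and closed-loop experiments in linear system identification. *IEEE Transactions on Automatic Control*, 52.

Bickel, P. J. (1982). On adaptive estimation. *Annals of Statistics*, 10.

Billingsley, P. (1961). The Lindeberg–Lévy theorem for martingales. *Proceedings of the American Mathematical Society*, 12.

Campi, M. C. and Weyer, E. (2010). Non-asymptotic confidence sets for the parameters of linear transfer functions. *IEEE Transactions on Automatic Control*, 55.

Drost, F. C., Klaassen, C. A. J., and Werker, B. J. M. (1997). Adaptive estimation in time-series models. *Annals of Statistics*, 25.

Feng, O. Y., Kao, Y.-C., Xu, M., and Samworth, R. J. (2024). Optimal convex M-estimation via score matching. arXiv:2403.16688.

Forssell, U. and Ljung, L. (1999). Closed-loop identification revisited. *Automatica*, 35.

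Galrinho, M., Rojas, C. R., and Hjalmarsson, H. (2017). Estimating models with high-order noise dynamics using semi-parametric weighted null-space fitting. arXiv:1708.03947.

Gilson, M. and Van den Hof, P. (2005). Instrumental variable methods for closed-loop system identification. *Automatica*, 41.

Goldenshluger, A. V. and Polyak, B. T. (1993). Estimation of regression parameters with arbitrary noise. *Mathematical Methods of Statistics*, 2.

He, J., Qin, S. J., and Hjalmarsson, H. (2024). Weighted null space fitting (WNSF): A link between the prediction error method and subspace identification. arXiv:2411.00506.

Hodgson, D. J. (2004). Semiparametric efficient estimation of the mean of a time series in the presence of conditional heterogeneity of unknown form. *Econometric Reviews*, 23.

Hyvärinen, A. (2005). Estimation of non-normalized statistical models by score matching. *Journal of Machine Learning Research*, 6.

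Kreiss, J.-P. (1987). On adaptive estimation in stationary ARMA processes. *Annals of Statistics*, 15.

Lai, T. L. and Wei, C. Z. (1982). Least squares estimates in stochastic regression models with applications to identification and control of dynamic systems. *Annals of Statistics*, 10.

Liu, Z. and Mu, B. (2026). Asymptotically efficient finite impulse response system identification without noise knowledge. arXiv:2611.34039.

Ljung, L. (1999). *System Identification: Theory for the User*, 2nd edition. Prentice Hall.

Mu, B. (2026). Sequentially decoupling estimators for Box-Jenkins model estimation. arXiv:2605.01349.

Newey, W. K. (1988). Adaptive estimation of regression models via moment restrictions. *Journal of Econometrics*, 38.

Robins, J. M. (1994). Correcting for non-compliance in randomized trials using structural nested mean models. *Communications in Statistics: Theory and Methods*, 23.

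Robins, J. M., Mark, S. D., and Newey, W. K. (1992). Estimating exposure effects by modelling the expectation of exposure conditional on confounders. *Biometrics*, 48.

Steigerwald, D. G. (1992). Adaptive estimation in time series regression models. *Journal of Econometrics*, 54.

Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Annals of Statistics*, 9.

Stone, C. J. (1975). Adaptive maximum likelihood estimators of a location parameter. *Annals of Statistics*, 3.

van der Vaart, A. W. and Wellner, J. A. (1996). *Weak Convergence and Empirical Processes*. Springer.

Wu, W. B. (2005). Nonlinear system theory: Another look at dependence. *Proceedings of the National Academy of Sciences*, 102.
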